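# The Optimal Price of Buying Information in Min-Sum Set Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive stochastic optimization with priced information, a learner may pause between actions to buy signals about the hidden scenario, without knowing whether they will be useful. Ma and Tzamos (2023) gave a deterministic polynomial-time algorithm for min-sum set cover in this model that is $8$-competitive against the best policy that knows the signaling scheme. The offline problem is hard to approximate below $4$. We close this gap for deterministic algorithms.

In the *deterministic setting*, the optimal polynomial-time ratio is exactly $5$ unless $\mathrm P=\mathrm{NP}$. With $K$ sources of information it is $4+K$. More generally, one can pay at most $\beta$ times the benchmark's action cost plus $\alpha_k$ times its spending on each source $k$ if and only if $4/\beta+\sum_k1/\alpha_k\le1$.

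In the *randomized setting*, we prove a lower bound of $4.28$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The exact randomized ratio remains open. Finally, with one source and unrestricted computation, every adaptive covering problem admits a deterministic $4.31$-competitive learner.

## 1 Introduction

Min-sum set cover is a basic model of Bayesian search. A scenario is drawn from a known prior, and a learner tries actions until one succeeds. Examples include testing repairs for a fault and showing results to a user whose intent is unknown. The greedy algorithm is a $4$-approximation, and any better constant is NP-hard (Feige, Lovász and Tetali, 2004).

Often the learner can also pay to refine its prior, although the value of the data becomes apparent only after it is bought. Ma and Tzamos (2023) formulated this as an online problem. When all purchases precede all actions, they obtained the tight ratios $2$ and $e/(e-1)$ through a generalization of ski rental. When purchases and actions may be interleaved, they obtained the ratio $8$ for min-sum set cover. To our knowledge this has not been improved. It leaves the optimal constant anywhere between $4$ and $8$, and in particular does not decide whether the offline factor $4$ can be retained.

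### 1.1 Contributions and Overview

First, we give a **$5$-competitive algorithm**. It acts greedily and allots a quarter of a unit to information per action. The analysis assigns each action of the benchmark a deadline, and shows that the learner's expected lateness is at most twice the benchmark's *action* cost, whatever the benchmark spends on information. It extends to several sources and to submodular objectives.

Second, we prove a **matching lower bound** for deterministic polynomial-time learners. The adversary sells signals that identify exactly the scenarios the learner has already covered. These signals are useless to the learner, but they let the benchmark finish for about the price of the learner's information. The two bounds agree on the entire trade-off between action cost and information cost.

Third, we show that **randomization cannot recover the factor $4$**. With one source, the optimal randomized polynomial-time ratio lies in $[4.28,5]$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

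Fourth, we give a **constant ratio for all adaptive covering problems**, including those whose actions return observations, such as Bayesian active learning. With one source the ratio is $4.31$ if computation is unrestricted. The complexity assumption in our lower bound of $5$ is therefore necessary.

### 1.2 Related Work

The factor $4$ extends to unequal costs (Munagala et al., 2005) and to submodular objectives (Streeter and Golovin, 2008). Comparing greedy at time $t$ with an optimal policy truncated at a fraction of $t$ is a standard technique; see Im, Nagarajan and van der Zwaan (2016) and Al-Thani, Cui and Nagarajan (2022). We use it with a clock that weights purchases and actions differently. Our hard instances follow the weighted-copies construction of Feige, Lovász and Tetali (2004), which builds on Feige (1998).

**Priced information.** The closest work is Ma and Tzamos (2023). They show that greedy is $4$-competitive when a free signal arrives in each round, and they lose a factor of $2$ in passing to priced signals. The idea of pairing greedy actions with purchases is theirs. Our adversary applies, one scenario at a time, the ski-rental argument in which the season ends just after the purchase (Karlin et al., 1988). Our trade-off is analogous to the consistency–robustness curve of Purohit, Svitkina and Kumar (2018). Singla (2018) and Chawla et al. (2021) study models in which the law of all observations is known in advance.

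### 1.3 Organization

Section 2 defines the model. Section 3 gives the algorithm, and Section 4 shows that it is optimal. Section 5 treats randomized learners, and Section 6 treats general adaptive problems. All proofs are in the appendices.

## 2 Preliminaries and Problem Setup

### 2.1 The Min-Sum Set Cover Problem

A scenario $\omega$ is drawn from a known prior on a finite set. There is a set $B$ of $n$ boxes, and opening box $b$ costs $c_b$. We scale so that $\min_b c_b=1$.

In *min-sum set cover* (MSSC), all costs are $1$ and each scenario is covered by a known nonempty set of boxes. The search ends when a box covering $\omega$ is opened.

Our upper bounds hold for the more general *min-sum submodular cover* problem. Each scenario has a known monotone submodular function $f_\omega:2^B\to[0,1]$ with $f_\omega(\emptyset)=0$ and $f_\omega(B)=1$. A hidden threshold $U$ is uniform on $(0,1]$ and independent of everything else. The search ends once the opened set $X$ satisfies $f_\omega(X)\ge U$. Opening a box reveals only whether the search has ended. MSSC is the case of unit costs and $\{0,1\}$-valued functions.

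### 2.2 Priced Information

There are $K\ge1$ sources. Each offers a finite sequence of signals, which must be bought in order. The signals are finite-valued random variables with an arbitrary joint law with $\omega$. The price of a signal is a nonnegative function of the earlier signals from the same source. The joint law and the price functions are fixed before the search begins. Ma and Tzamos study MSSC with $K=1$.

### 2.3 Learners and Informed Policies

At each step, a *learner* opens a new box or buys the next signal from some source. It sees the current prices. After a purchase, it receives the signal and the conditional law of $\omega$ given the values of all signals bought so far. It knows nothing else about the sources. A learner runs in polynomial time if each decision takes time polynomial in the input and the transcript.

An *informed policy* has the same moves, but knows the joint law and the price functions from the start. It must still pay to see the value of a signal.

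### 2.4 Performance Metrics

For an informed policy $\pi$, let $A(\pi)$ be its expected spending on boxes and $S_k(\pi)$ its expected spending on source $k$. Put
$$\mathrm{OPT}=\min_\pi\Big(A(\pi)+\sum_kS_k(\pi)\Big).$$
Let $\mathrm{ALG}$ be the learner's expected total cost. The learner is *$\rho$-competitive* if $\mathrm{ALG}\le\rho\,\mathrm{OPT}$ on every instance. For positive constants $\beta,\alpha_1,\dots,\alpha_K$, it is *$(\beta,\boldsymbol\alpha)$-competitive* if
$$\mathrm{ALG}\le\beta A(\pi)+\sum_k\alpha_kS_k(\pi)$$
for every instance and every informed policy $\pi$. Thus $\beta$ controls the loss when the sources are worthless, and $\alpha_k$ controls the loss when source $k$ is worth following. By linearity, it suffices to consider deterministic $\pi$.

### 2.5 Notation

We write $x^+=\max\{x,0\}$. The cost of an ordering in MSSC is the expected position of the first box covering $\omega$. The minimum such cost is $\mathrm{OPT}_0$. In the hardness results, $K$, $\beta$ and $\boldsymbol\alpha$ are fixed.

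## 3 The Paced Greedy Algorithm

### 3.1 Algorithm

**Algorithm 1 (Paced Greedy).** The parameters are rates $r_1,\dots,r_K>0$. Start with $X=\emptyset$. In rounds $t=1,2,\dots$, until the search ends:

1. From each source $k$, keep buying as long as the total paid to that source stays at most $r_kt$.
2. Choose an unopened box $b$ maximizing $\Delta_t(b)/c_b$, where
$$\Delta_t(b)=\mathbb E\big[f_\omega(X\cup\{b\})-f_\omega(X)\,\big|\,\text{signals bought}\big].$$
3. With probability $1/c_b$, open $b$ and add it to $X$.

With unit costs, the algorithm is deterministic and uses at most $n$ rounds. With unequal costs, rounds in which nothing happens can be skipped by sampling a geometric waiting time.

### 3.2 A Concrete Example

Hide a prize uniformly in one of $n$ boxes. One source sells signals at unit price. The $z$-th signal names the box, and the others are blank. Take $r_1=1/4$.

If $z>n$, the information is never worth buying, and the algorithm pays at most $\frac54\mathrm{OPT}$. If $z$ is fixed and $n\to\infty$, then with probability tending to one it opens $4z$ boxes and buys $z$ signals. An informed policy pays at most $z+1$, so the ratio approaches $5$ for large $z$.

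### 3.3 Performance Analysis

Let $G$ be the round in which the search ends.

**Lemma 3.1 (Number of rounds).** For every informed policy $\pi$,
$$\mathbb E[G]\le4A(\pi)+\sum_k\frac{S_k(\pi)}{r_k}.$$

The first term is the offline greedy guarantee. The second is the time needed to accumulate the benchmark's information budget, and it carries no approximation factor.

**Theorem 3.2 (Upper bound).** Suppose that
$$\frac4\beta+\sum_{k=1}^K\frac1{\alpha_k}\le1.\tag{1}$$
Then Algorithm 1 with $r_k=\beta/(4\alpha_k)$ is $(\beta,\boldsymbol\alpha)$-competitive for min-sum submodular cover. In particular, the rates $r_k=1/4$ make it $(4+K)$-competitive.

## 4 Optimality among Deterministic Algorithms

### 4.1 Signals That Arrive Too Late

Against signals that identify only scenarios it has already covered, a competitive learner must devote about a $1/\alpha_k$ share of its cost to source $k$. The rest of its cost pays for an ordinary MSSC solution.

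**Lemma 4.1 (From a learner to an ordering).** A deterministic polynomial-time $(\beta,\boldsymbol\alpha)$-competitive learner for MSSC yields an algorithm that outputs an ordering of cost at most
$$\beta\Big(1-\sum_k\frac1{\alpha_k}\Big)^+\mathrm{OPT}_0+\sum_k\Big(1+\frac\beta{\alpha_k}\Big).$$
Its running time is polynomial in the input size and the inverse of the smallest prior probability.

### 4.2 Hard Coverage Profiles

We use the following result of Feige (1998), in the form given by Feige, Lovász and Tetali (2004).

**Coverage gap.** For all $c,\varepsilon>0$, given a set system and an integer $\tau$, it is NP-hard to distinguish these two cases:

- Some $\tau$ sets cover all elements.
- For every $j\le c\tau$, any $j$ sets leave at least a $(1-1/\tau)^j-\varepsilon$ fraction uncovered.

Weighted copies of this instance give a gap at many scales simultaneously.

**Lemma 4.2 (Power-law gap).** Fix $p\in(0,1]$ and $\eta\in(0,1)$, and let $C_p=(p+1)^{p+1}$. There is $D\ge1$ such that, for every fixed integer $L\ge2$, the following problem is NP-hard. The input is an MSSC instance whose scenarios have weights that are at least inverse-polynomial and sum to $W\le1$, together with an integer $1\le\tau\le n$. One must distinguish:

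- **Yes.** There is an ordering whose first $j$ boxes leave weight at most $\min\{1,(j/\tau)^{-p}\}$ uncovered, for every $j$, and which covers everything within $DL\tau$ boxes.
- **No.** For every $j\le L\tau$, any $j$ boxes leave weight at least $(1-\eta)C_p(j/\tau+D)^{-p}$ uncovered.

The prior of such an instance is obtained by dividing the weights by $W$.

### 4.3 The Exact Trade-off

**Theorem 4.3 (Characterization).** Assume $\mathrm P\ne\mathrm{NP}$. A deterministic polynomial-time $(\beta,\boldsymbol\alpha)$-competitive learner for MSSC exists if and only if (1) holds.

Taking all multipliers equal gives the optimal competitive ratio.

**Corollary 4.4.** Assume $\mathrm P\ne\mathrm{NP}$. The optimal ratio of deterministic polynomial-time learners for MSSC with $K$ sources is $4+K$. In the model of Ma and Tzamos, it is $5$.

## 5 Randomized Algorithms

The adversary of Section 4 needs to predict the learner's moves. Against a randomized learner, we instead place a fully revealing signal at a random, heavy-tailed depth in each source. The tail exponents are chosen so that every scale of time contributes equally to the cost.

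**Theorem 5.1 (Randomized lower bound).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Every randomized polynomial-time $\rho$-competitive learner for MSSC with $K$ sources satisfies
$$\rho\ge\sup_{0<\nu<1}(2-\nu)^{2-\nu}\Big(\frac K\nu\Big)^\nu.$$

For $K=1$, the choice $\nu=0.07$ gives $\rho>4.28$. Letting $\nu\to1$ gives $\rho\ge K$, so randomization saves at most an additive $4$ for any number of sources.

## 6 General Adaptive Problems

### 6.1 The Rising-Level Algorithm

In an *adaptive covering problem*, opening box $b$ also reveals an outcome $o_b(\omega)$. Each scenario has an upward-closed family of sufficient sets of boxes, containing $B$ but not $\emptyset$. The search ends when the opened set is sufficient. No submodularity is assumed. In Bayesian active learning, for example, boxes are label queries, and a set is sufficient if its answers identify the hypothesis.

A *plan* is a decision tree that opens new boxes, buys nothing, and may stop before the search ends. Its *ratio* is its expected cost divided by its probability of ending the search, both conditional on the learner's history. This is an index in the style of Gittins (1979).

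**Algorithm 2 (Rising Level).** The parameters are a rate $r>0$ and a class of allowed plans. Start at level $g=0$. Until the search ends, apply the first available rule:

1. Buy a signal if the total paid to its source would stay at most $rg$.
2. Execute an allowed plan of ratio at most $g$.
3. Raise $g$ to the least value at which rule 1 or rule 2 applies.

### 6.2 Performance Analysis

**Theorem 6.1.** For a suitable rate $r$, the deterministic Algorithm 2 has the following guarantees.

**(a)** If all plans are allowed, it is $(\gamma+\sigma K)$-competitive for every adaptive covering problem, where
$$\gamma=\tfrac43(1+\ln4)<3.182,\qquad \sigma=1+\tfrac1{3e}<1.123.$$

**(b)** If only single-box plans are allowed, it runs in polynomial time and is $\big(4+(1+e^{-3})K\big)$-competitive for min-sum submodular cover with arbitrary costs.

For $K=1$ these ratios are below $4.31$ and $5.05$. Part (b) shows that the coin flips used by Algorithm 1 for unequal costs can be removed at a small loss.

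## 7 Conclusion

For deterministic polynomial-time learners, each source of unknown quality raises the approximation threshold of min-sum set cover by exactly one, and inequality (1) describes all achievable trade-offs. We have not determined the exact ratio for randomized learners or for learners with unrestricted computation.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Extended runs.** Continue both Algorithm 1 and the deterministic policy $\pi$ as though the search never ended. Where this leads $\pi$ to a history of probability zero, let it open its remaining boxes in a fixed order. The extended runs depend only on the signals and the algorithm's coins.

Let $X_t$ be the algorithm's opened set after round $t$, so that $G=\min\{t:f_\omega(X_t)\ge U\}$. Note that $\mathbb E[G]\le n\max_bc_b<\infty$. Let $\mathcal F_t$ be generated by the signals bought through round $t$ and the coins of earlier rounds. Given $\mathcal F_t$, the scenario has the reported posterior, and $U$ is still independent and uniform.

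**Deadlines.** Let $b_1,\dots,b_n$ be the boxes in the extended run of $\pi$. Put $a_i=c_{b_1}+\dots+c_{b_i}$, and let $s_{i,k}$ be the amount paid to source $k$ before $b_i$ is opened. Define the increasing deadlines
$$d_i=2a_i+\sum_k\frac{s_{i,k}}{r_k}.$$
Let $I$ be the first index with $f_\omega(\{b_1,\dots,b_I\})\ge U$. Then $A(\pi)=\mathbb E[a_I]$ and $S_k(\pi)=\mathbb E[s_{I,k}]$. Set
$$O_t=\{b_i:d_i\le t\},\qquad m(t)=\sum_{b\in O_t}c_b.$$

The set $O_t$ is $\mathcal F_t$-measurable. Indeed, simulate $\pi$ until it requests a signal that the algorithm has not bought by round $t$. That purchase would take its spending on some source $k$ above $r_kt$, so every later box has deadline greater than $t$.

**The greedy inequality.** We have
$$\{d_I\le t\le G\}=\{f_\omega(X_{t-1})<U\le f_\omega(O_t)\}.$$
Monotonicity, submodularity and the greedy choice give
$$
\begin{aligned}
\Pr[d_I\le t\le G\mid\mathcal F_t]
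&\le\mathbb E\big[f_\omega(X_{t-1}\cup O_t)-f_\omega(X_{t-1})\mid\mathcal F_t\big]\\
&\le\sum_{b\in O_t}\Delta_t(b)\\
&\le m(t)\max_b\frac{\Delta_t(b)}{c_b}
=m(t)\Pr[G=t\mid\mathcal F_t].
\end{aligned}
$$
At least $\Lambda:=(G-d_I)^+$ integers $t$ satisfy $d_I\le t\le G$. Taking expectations and summing over $t$ therefore yields
$$\mathbb E[\Lambda]\le\mathbb E[m(G)].\tag{2}$$

**Bounding the lateness.** On every outcome,
$$m(G)\le a_I+\Lambda/2.\tag{3}$$
This is immediate if $O_G\subseteq\{b_1,\dots,b_I\}$. Otherwise, the last box $b_i$ of $O_G$ has $i>I$, and
$$2(a_i-a_I)\le d_i-d_I\le G-d_I.$$

Since $\mathbb E[\Lambda]$ is finite, (2) and (3) imply $\mathbb E[\Lambda]\le2A(\pi)$. Hence
$$\mathbb E[G]\le\mathbb E[d_I]+\mathbb E[\Lambda]\le4A(\pi)+\sum_kS_k(\pi)/r_k.\qquad\square$$

### A.2 Proof of Theorem 3.2

Each round that is reached has conditional expected box cost $1$, so the expected spending on boxes is $\mathbb E[G]$. The spending on source $k$ is at most $r_kG$. By (1),
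$$1+\sum_kr_k=\frac\beta4\Big(\frac4\beta+\sum_k\frac1{\alpha_k}\Big)\le\frac\beta4.$$
Lemma 3.1 now gives
$$\mathrm{ALG}\le\frac\beta4\,\mathbb E[G]\le\beta A(\pi)+\sum_k\alpha_kS_k(\pi).\qquad\square$$

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Construction.** All signals have price $1$. Simulate the learner, reporting failure for every box it opens, until its boxes cover all scenarios. Let $C$ be the set of scenarios covered so far. When the learner buys a signal, define that signal, using the current $C$, to be
$$\begin{cases}\omega,&\omega\in C,\\ \bot,&\omega\notin C.\end{cases}$$
Return $\bot$, together with the prior conditioned on $\omega\notin C$. This is the correct posterior because $C$ only grows. When the simulation stops, append to each source one more signal, which always reveals $\omega$.

This defines a fixed instance. In scenario $\omega$, every signal bought before $\omega$ enters $C$ equals $\bot$. Since the learner is deterministic, its actual run agrees with the simulation until $\omega$ is covered.

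**Running time.** Comparison with the best policy that buys nothing gives, on every instance,
$$\mathrm{ALG}\le\beta\,\mathrm{OPT}_0\le\beta n.\tag{4}$$
Let $\mu$ be the smallest prior probability. Suppose the simulation made more than $\beta n/\mu$ moves with some scenario still uncovered. Stopping there and appending the final signals would give an instance that violates (4). The simulation therefore ends after polynomially many moves.

**Cost of the ordering.** Output the boxes in the order of the simulation, followed by any unused ones. In scenario $\omega$, let the learner open $Q(\omega)$ boxes and buy $N_k(\omega)$ signals from source $k$. The ordering has cost $\mathbb E[Q]$, and
$$\mathrm{ALG}=\mathbb E[Q]+\sum_k\mathbb E[N_k].$$

Signal number $N_k(\omega)+1$ of source $k$ was defined after $\omega$ entered $C$, so it reveals $\omega$. Consider the policy that buys from source $k$ until the scenario is revealed and then opens one box. Comparison with it gives
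$$\mathrm{ALG}\le\beta+\alpha_k\big(\mathbb E[N_k]+1\big).$$
Solving for $\mathbb E[N_k]$ and summing over $k$, we obtain
$$\mathbb E[Q]\le\Big(1-\sum_k\frac1{\alpha_k}\Big)\mathrm{ALG}+\sum_k\Big(1+\frac\beta{\alpha_k}\Big).$$
Applying (4) completes the proof. $\square$

### B.2 Proof of Lemma 4.2

In the negative case of the coverage gap, we may assume that, for all $x\ge0$, any $x\tau$ boxes leave a fraction at least $e^{-x}-\varepsilon$ uncovered. To see this, apply the gap with error $\varepsilon/2$ and $c=\ln(1/\varepsilon)$. The claim is vacuous for $x>c$, and it holds for $x\le c$ once $\tau$ is large. Instances with bounded $\tau$ can be decided by exhaustive search.

Put $w_i=p(i+1)^{-p-1}$ for $i\ge1$. Comparison with an integral gives
$$\sum_{i>j}w_i\le(j+1)^{-p}\qquad(j\ge0).\tag{5}$$

**An allocation bound.** We claim that there is $D_0\ge1$ such that, whenever $u\ge D_0$, $x_i\ge0$ and $\sum_i x_i\le u$,
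$$\sum_{i\ge1}w_ie^{-x_i}\ge(1-\eta/4)\,C_p\,u^{-p}.\tag{6}$$
Set $a=u/(p+1)$ and $\lambda=pa^{-p-1}$. If $i+1\le a$, the inequality $e^y\ge1+y$ gives
$$w_ie^{-x_i}\ge\lambda\Big(1+(p+1)\ln\frac a{i+1}-x_i\Big).$$
If $i+1>a$, then $w_i\le\lambda$, so $w_ie^{-x_i}\ge w_i-\lambda x_i$. The left side of (6) is therefore at least
$$\lambda\sum_{2\le \ell\le a}\Big(1+(p+1)\ln\frac a\ell\Big)+\sum_{\ell>a}p\,\ell^{-p-1}-\lambda(p+1)a.$$
As $a\to\infty$, the first term is $(p+2+o(1))\lambda a$, because $\int_0^1\ln(1/z)\,dz=1$. The second is $(1+o(1))a^{-p}$. Since $\lambda a=pa^{-p}$, the total is
$$(p+1+o(1))a^{-p}=(1+o(1))C_pu^{-p}.$$
This proves (6).

**The instance.** Set
$$M=\big\lceil(4/\eta)^{1/p}(L+D_0)\big\rceil,\qquad\varepsilon=(\eta/4)(L+D_0)^{-p}.$$
Take $M$ disjoint copies of the gap instance, and spread weight $w_i$ uniformly over the scenarios of copy $i$. By (5), the total weight is at most $1$. Choose $D\ge D_0$, depending only on $p$ and $\eta$, so that $M\le DL$ for all $L$.

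In the Yes case, cover the copies in order, using $\tau$ boxes for each. By (5), the weight left after $j$ boxes is at most $(\lfloor j/\tau\rfloor+1)^{-p}$. It is zero after $M\tau$ boxes.

In the No case, take $j\le L\tau$ boxes, of which $x_i\tau$ belong to copy $i$. Put $x_i=0$ for $i>M$ and $u=j/\tau+D_0$. By (5) and (6), the uncovered weight is at least
$$\sum_{i\ge1}w_ie^{-x_i}-(M+1)^{-p}-\varepsilon\ge(1-3\eta/4)\,C_p\,u^{-p}.$$
Finally, round the constants $w_1,\dots,w_M$ down to rationals, with relative error at most $\eta/4$. Both stated bounds then hold. $\square$

### B.3 Proof of Theorem 4.3

Sufficiency is Theorem 3.2. For necessity, suppose a learner exists although (1) fails. Then
$$\theta:=\beta\Big(1-\sum_k1/\alpha_k\Big)^+<4.$$
Choose $\eta\in(0,1)$ with $\theta<4(1-\eta)$, and apply Lemma 4.2 with $p=1$. Below, implicit constants do not depend on $L$ or on the input.

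For any ordering, $W$ times its cost is the sum over $j\ge0$ of the weight left after $j$ boxes. In the Yes case this gives
$$W\,\mathrm{OPT}_0\le1+\tau\big(1+\ln(DL)\big).$$
The ordering from Lemma 4.1 thus has weighted cost at most $\tau(\theta\ln L+O(1))$. In the No case, every ordering has weighted cost at least
$$\sum_{j=0}^{L\tau-1}\frac{4(1-\eta)}{j/\tau+D}\ge4(1-\eta)\,\tau\ln(L/D).$$
For a sufficiently large constant $L$, the second quantity exceeds the first. Computing the cost of the ordering then decides an NP-hard problem in polynomial time. $\square$

## Appendix C: Proof for Section 5

### C.1 Proof of Theorem 5.1

Fix $\nu\in(0,1)$ and put $p=1-\nu$. Suppose a learner has ratio $\rho<C_p(K/\nu)^\nu$. Choose $\eta$ with
$$\rho<(1-\eta)C_p(K/\nu)^\nu,\tag{7}$$
and take an instance from Lemma 4.2.

**Random sources.** Draw independent $Z_1,\dots,Z_K\in[1,L]$ with $\Pr[Z_k>s]=s^{-\nu/K}$ for $1\le s<L$. Source $k$ has $L\tau$ signals of unit price. Signal number $\lceil Z_k\tau\rceil$ reveals $\omega$, and all others are blank. Each draw specifies one instance, which an informed policy knows.

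**Yes case.** Let $Z=\min_kZ_k$. Then $\Pr[Z>s]=s^{-\nu}$ on $[1,L)$, so $\mathbb E[Z^\nu]=1+\nu\ln L$.

Consider the policy that follows the good ordering for up to $\lceil pZ\tau\rceil$ boxes. If the search has not ended, it buys from the source attaining $Z$ until $\omega$ is revealed, and opens one more box. Its weighted cost is at most
$$1+\tau\int_0^{pZ}a^{-p}\,da+(pZ)^{-p}Z\tau+2=\frac{\tau p^{-p}}\nu Z^\nu+3.$$
Averaging the competitive guarantee over the sources gives
$$W\,\mathbb E[\mathrm{ALG}]\le\rho\,\tau p^{-p}\big(\ln L+O(1)\big).\tag{8}$$

**No case.** Fix the learner's coins. As long as all boxes fail and all signals are blank, it follows a fixed sequence of moves. Suppose the first $j<L\tau$ of these consist of $g\tau$ openings and $s_k\tau$ purchases from source $k$. Thus $g+\sum_ks_k=j/\tau$.

The learner needs more than $j$ moves whenever those boxes miss $\omega$ and $Z_k>s_k$ for every $k$. By independence, $W$ times the probability of this event is at least
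$$(1-\eta)C_p\,(g+D)^{-p}\prod_k(s_k+1)^{-\nu/K}.$$
The weighted AM–GM inequality, with weights $p,\nu/K,\dots,\nu/K$, gives
$$(g+D)^p\prod_k(s_k+1)^{\nu/K}\le p^p(\nu/K)^\nu\,(j/\tau+D+K).$$
Every move costs $1$. Summing over $j<L\tau$ and averaging over the coins, we get
$$W\,\mathbb E[\mathrm{ALG}]\ge(1-\eta)C_p(K/\nu)^\nu\,\tau p^{-p}\ln\frac L{D+K}.\tag{9}$$

**Distinguishing the cases.** By (7), for a sufficiently large constant $L$, the bound in (9) exceeds the bound in (8) by at least $1$. A run costs at most $n+KL\tau$. We can sample the sources to exponentially small error and simulate a run in polynomial time. By Hoeffding's inequality, polynomially many runs distinguish the two cases with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. Since $C_p=(2-\nu)^{2-\nu}$, the theorem follows. $\square$

## Appendix D: Proofs for Section 6

### D.1 Facts Common to Both Parts

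At every unfinished history, some allowed plan has finite ratio. In part (a), one can open all remaining boxes. In part (b), submodularity and $f_\omega(B)=1$ imply that some single box has positive probability of ending the search. Every executed plan opens a new box, and there are finitely many signals. The algorithm therefore has finitely many possible histories, and its final level $G$ is bounded.

A plan executed at level $g$ has conditional expected cost at most $g$ times its probability of ending the search. Exactly one plan ends the search, and it is executed at level $G$. Summing over plans, the expected spending on boxes is at most $\mathbb E[G]$. Each source receives at most $rG$, so
$$\mathrm{ALG}\le(1+Kr)\,\mathbb E[G].\tag{10}$$

Fix $g>0$. On the event $G>g$, let $H_g$ be the history at the moment when the level is raised past $g$. At $H_g$, every allowed plan has ratio greater than $g$. Moreover, the learner holds every signal that can be reached by paying at most $rg$ to its source.

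### D.2 Proof of Theorem 6.1(a)

Fix a deterministic optimal informed policy. Let $a>0$ and $s$ be its random total spending on boxes and on signals, and put $d=\max\{a,s/r\}$.

At $H_g$, consider the plan that simulates this policy from the beginning, reusing signals and outcomes already known. The plan stops before any move that would take the simulated box spending above $g$ or the simulated signal spending above $rg$. It needs no new signal.

Since sufficient sets are upward closed, the learner finishes no later than the simulated policy. The plan thus costs at most $\min\{a,g\}$, and it ends the search whenever $d\le g$. Its ratio exceeds $g$, so
$$\Pr[G>g,\ d\le g]\le\mathbb E\big[\mathbf 1\{G>g\}\min\{1,a/g\}\big].$$
Integrating over $g$ shows that $\mathbb E[G]\le\mathbb E[F(G)]$, where
$$F(x)=x+\frac43\int_0^x\min\{1,a/g\}\,dg-\frac43(x-d)^+.$$

The function $F$ increases on $[0,d]$, and $F'(x)=(4a/x-1)/3$ for $x>d$. Its maximum is therefore attained at $\max\{d,4a\}$.

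- If $d\le4a$, the maximum is $\gamma a+\frac43(d-a)$. The second term is zero when $d=a$. Otherwise $d=s/r$, and that term is at most $d$.
- If $d>4a$, then $d=s/r$. Using $\ln z\le z/e$, the maximum is
$$\gamma a+d+\frac43a\ln\frac d{4a}\le\gamma a+\sigma d.$$

In both cases $F(G)\le\gamma a+\sigma s/r$. Choosing $r=\sigma/\gamma$ gives $\mathbb E[G]\le\gamma\,\mathrm{OPT}$. By (10), $\mathrm{ALG}\le(\gamma+\sigma K)\,\mathrm{OPT}$. $\square$

### D.3 Proof of Theorem 6.1(b)

Use the extended run of an optimal informed policy from Appendix A.1, with the same $b_i$, $a_i$ and $I$. Put $s_i=\sum_ks_{i,k}$, and now use the deadlines
$$d_i=\max\{2a_i,\ s_i/r\}.$$
Let $O_g=\{b_i:d_i\le g\}$, and let $m(g)\le g/2$ be its cost. As before, $O_g$ is determined by the signals in $H_g$.

At $H_g$, each box $b$ ends the search with conditional probability at most $c_b/g$. By submodularity, the conditional probability that $O_g$ suffices is at most the sum of these probabilities over $b\in O_g$. Hence
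$$\Pr[d_I>g\mid H_g]\ge1-m(g)/g.$$
Dividing by the right side and averaging over $H_g$ gives
$$\Pr[G>g]\le\mathbb E\Big[\mathbf 1\{d_I>g\}\frac g{g-m(g)}\Big].$$

For $g<d_I$ we have $m(g)\le\min\{g/2,a_I\}$. Writing $a=a_I$ and $d=d_I$,
$$\int_0^d\frac{g\,dg}{g-m(g)}\le4a+\int_{2a}^d\frac{g\,dg}{g-a}=2a+d+a\ln\Big(\frac da-1\Big).$$
If $d=2a$, the right side equals $4a$. Otherwise $d=s_I/r$, and the inequality $\ln z\le2+e^{-3}z$ bounds it by $4a+(1+e^{-3})s_I/r$.

Choosing $r=(1+e^{-3})/4$ gives $\mathbb E[G]\le4\,\mathrm{OPT}$. By (10), $\mathrm{ALG}\le\big(4+(1+e^{-3})K\big)\mathrm{OPT}$. $\square$
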